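# Testing Exchangeability On-Line without Randomisation

Claude

*Autonomous unpublished manuscript*

## Abstract

Exchangeability martingales measure, on-line, the evidence that a stream of examples is not exchangeable. The powerful ones rely on random numbers, and the standard construction can fail to be even a supermartingale when the random numbers are removed. This paper determines how much randomisation contributes. On a finite example space, every randomised exchangeability martingale is matched to within a polynomial factor by a deterministic supermartingale, provided the growth rate of the latter has stayed below the empirical entropy of the data by a fixed margin. This threshold is sharp: beyond it the loss can be exponential, and a sublinear number of random bits does not help. In the worst case over data sequences of length at most $N$, on any Borel space with at least two points, giving up randomisation divides the logarithm of the capital by $(1+o(1))\log N/\log\log N$. We also characterise, up to a quadratic factor, the growth that deterministic martingales can guarantee on a given set of sequences.

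## Contents

1. Introduction
2. Problem
3. Cores
4. Ladder Transducers
5. Entropy Barrier
6. Price of Determinism

References

Appendix

## 1 Introduction

A gambler who remembers all past examples cannot profit from betting against exchangeability. Vovk, Nouretdinov and Gammerman [12] discovered that a gambler who remembers only his capital can. They set out to construct two kinds of capital processes: randomised exchangeability martingales and deterministic exchangeability supermartingales. The first kind now has a substantial theory of efficiency [1, 10, 11]. The second is attractive because anyone can recompute it from the data, but it has remained elusive. The deterministic processes of [12] give valid tests, since they are dominated by martingales, but in general they are not supermartingales (see §2). Vovk [10, Remark 3.3] has suggested that useful exchangeability martingales need randomisation, if only a tiny amount.

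Later deterministic methods make one of two concessions. The e-processes of [7] and the pseudomartingales of [9] drop the requirement that each new bet be fair given the capital so far. Pairwise betting [8] keeps it, as does the blockwise betting that is growth-optimal against i.i.d. alternatives in other testing problems [6]. But these schemes disclose the whole past after each block, so a change of distribution yields evidence against exchangeability only in the block containing it. To our knowledge, it has not been known how closely deterministic supermartingales can approach randomised martingales, or whether there is any gap.

The problem is stated in §2. In §3 we show that the growth available to deterministic martingales is governed by a pruned version of Pascal's triangle (Theorem 1). In §4 we introduce "ladder transducers" and use them to derandomise arbitrary exchangeability martingales (Theorem 2). In §5 we prove that the entropy condition in that result cannot be relaxed (Theorem 3), and find which changes of distribution require randomisation. In §6 we obtain the worst-case price of determinism, including its leading constant (Theorem 4). The proofs are in the Appendix.

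## 2 Problem

The examples $z_1,z_2,\ldots$ belong to a Borel space $\mathbf Z$, which we identify with a Borel subset of $\mathbb R$. Following [12], a *deterministic exchangeability supermartingale* is a sequence of measurable functions $M_n$ of $z_1,\ldots,z_n$ such that

$$\mathbb E^Q(M_n\mid M_1,\ldots,M_{n-1})\le M_{n-1}\tag{1}$$

for every exchangeable distribution $Q$ in $\mathbf Z^\infty$. A *randomised* one may also depend on random numbers $\theta_1,\ldots,\theta_n$, uniform in $[0,1]$ and independent of each other and of the examples. In the case of equality we speak of *martingales*. All these processes will be non-negative and start from 1. By Doob's inequality, they ever reach $c$ with probability at most $1/c$.

For $x\in\mathbf Z^n$ we write $x^k$ for its first $k$ terms, and $M_k(x)$ for $M_k(x^k)$. The number of distinct orderings of a bag (multiset) $B$ is $W(B)$. The orderings of the bag of $x$ are the *rearrangements* of $x$, and their number is $W(x)$. Logarithms are to base 2. We write $H(P)$ for the entropy of a distribution $P$ and $H(x)$ for the entropy of the empirical distribution of $x$. If $|\mathbf Z|\le d$, there are at most $(n+1)^d$ bags of size $n$, and [2, Chapter 2]

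$$(n+1)^{-d}\,2^{nH(x)}\le W(x)\le 2^{nH(x)}.\tag{2}$$

Theorem 1 of [12] says the following. If scores $\alpha_1,\ldots,\alpha_n$ are computed at trial $n$ from $z_1,\ldots,z_n$ by a measurable permutation-equivariant map, then the p-values

$$p_n:=\frac{\#\{i:\alpha_i>\alpha_n\}+\theta_n\#\{i:\alpha_i=\alpha_n\}}{n}\tag{3}$$

are independent and uniform under every exchangeable distribution. Betting on them gives randomised martingales such as $\prod_{i\le n}\frac12p_i^{-1/2}$.

Setting $\theta_n:=1$ only decreases this product, yet it destroys (1). Take $\mathbf Z=\{0,1\}$ and $\alpha_i=z_i$. The ratio $M_8/M_7$ shows whether $p_8=1/8$, that is, whether the data were $00000001$. In that case a further 1 gives $p_9=2/9$ and multiplies the capital by more than $1.06$. So (1) fails for independent examples that equal 1 with probability $0.99$. The capital has leaked information about the bag.

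Our benchmark will be an *e-sequence*: measurable functions $E_n:\mathbf Z^n\to[0,\infty)$ whose average over the orderings of each bag is at most 1. If $S$ is a randomised exchangeability martingale, its mean $E_n$ over the random numbers is an e-sequence (Property B in the Appendix). By Markov's inequality, on any fixed data sequence $S_n\le c\,n(n+1)E_n$ for all $n\ge1$ with probability at least $1-1/c$. So it is enough to compete with e-sequences.

If $|\mathbf Z|\le d$, then by (2) any non-negative $F_n$ with expectation at most 1 under all power distributions becomes an e-sequence after division by $(n+1)^d$. This covers all e-processes and the means of all randomised supermartingales.

On a finite space the benchmark is attained with randomisation, by the Bayes–Kelly martingale (cf. [10, 11]). Take $\alpha_i=z_i$ in (3). On input $x\in\mathbf Z^n$ the vector $(p_1,\ldots,p_n)$ is uniform in a box of volume $1/W(x)$. Under an arbitrary distribution $Q$ of the examples, it therefore has density $\sum_xQ(x)W(x)\mathbb I_{\mathrm{box}(x)}$. Evaluating these densities at the observed p-values gives a randomised exchangeability martingale with

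$$S_n\ge Q(x)W(x)\quad\text{on every }x\in\mathbf Z^n.\tag{4}$$

Given $E$, choose $Q_n$ with $Q_n(x)\ge(n+1)^{-d}E_n(x)/W(x)$ on $\mathbf Z^n$, and put $Q:=\sum_nQ_n/(n(n+1))$. Then $S_n\ge(n+1)^{-d-2}E_n$.

Our question is how much of this survives without the random numbers.

## 3 Cores

We begin with the case where the desired growth is prescribed. A *profile* is a sequence $1=G_0\le G_1\le\cdots$, and a *tree* is a non-empty set of finite sequences closed under taking prefixes. For a function $c$ on bags put

$$c^-(B):=\sum_{z}c(B-z),$$

where $z$ ranges over the distinct elements of $B$, and $B-z$ is $B$ with one copy of $z$ removed. Pascal's rule says that $W=W^-$ on non-empty bags. We prune it by setting $W_G(\emptyset):=1$ and, for $B$ of size $n\ge1$,

$$W_G(B):=\begin{cases}W_G^-(B)&\text{if }W_G^-(B)\ge G_n,\\0&\text{otherwise.}\end{cases}$$

The *$G$-core* is the tree of sequences all of whose prefixes have bags with $W_G>0$. By induction, it contains exactly $W_G(B)$ orderings of $B$. Hence each of its members of length $n$ has at least $G_n$ rearrangements in the core.

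**Theorem 1** *Let $G$ be a profile, $A$ a measurable tree, and $a(B)$ the number of orderings of $B$ in $A$. If a deterministic exchangeability martingale satisfies $M_n\ge G_n$ on $A\cap\mathbf Z^n$ for all $n$, then*

$$G_n\,a(B)\le W_G(B)\quad\text{for all $n$ and all bags $B$ of size $n$.}\tag{5}$$

*Conversely, if (5) holds, some deterministic exchangeability martingale satisfies $M_n\ge G_n/(2(n+1)^2)$ on $A\cap\mathbf Z^n$ for all $n$.*

With $W$ in place of $W_G$, condition (5) says just that $G_n\mathbb I_A$ is an e-sequence. The pruning is therefore what separates the deterministic case from the benchmark. A randomised martingale can carry any share of a bag's capital up to $G_n$, by winning with a small probability. A deterministic one must collect enough capital to pay $G_n$ to at least one whole sequence.

## 4 Ladder Transducers

We now let the growth adapt to the data. A *ladder transducer* is specified by an e-sequence $E$, a number $\epsilon\in(0,1/4]$, and a measurable rule saying which positive integers are *open* for each bag. Put

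$$\eta_n:=(n+1)^{-2},\qquad u_n:=\left\lceil\frac1\epsilon\log\frac{2}{\epsilon\eta_n}\right\rceil .$$

The transducer outputs integer *jumps* $j_n\ge0$. The sum $\ell_n:=j_1+\cdots+j_n$ is the *level*, and a positive jump is a *promotion*.

Suppose the jumps have been defined for sequences shorter than $n$. The *cell* $C(x)$ of $x\in\mathbf Z^n$ consists of the rearrangements of $x$ with the same first $n-1$ jumps as $x$. Each cell $C$ is processed as follows.

- List its members in decreasing order of $E_n$, breaking ties lexicographically.
- Go, in decreasing order, through the integers $j\in[u_n,\log|C|]$ such that $\ell_{n-1}+j$ is open for the bag of the cell. Give the jump $j$ to the next $\lfloor2^{-j}|C|\rfloor$ members of the list.
- Give the jump 0 to the remaining members.

The fraction of the cell that is promoted is at most $2^{1-u_n}\le\eta_n$. The quotas are filled even when no member of the cell looks suspicious. Promotions therefore occur in almost the same proportions for all bags whose cells are large, which prevents the leak seen in §2.

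**Proposition 1** *Let $V$ be a non-negative function on finite sequences of jumps such that $V(\emptyset)=1$ and $\sum_jV(\gamma,j)\le V(\gamma)$ for all $\gamma$. Then $2^{\ell_n}V(j_1,\ldots,j_n)$ is a deterministic exchangeability supermartingale.*

The simplest choice is $V_0:=\prod_kv_k(j_k)$, where $v_k(0):=1-\eta_k$, $v_k(j):=2^{-\epsilon j}$ for $j\ge u_k$, and $v_k(j):=0$ otherwise. It is admissible because $\sum_{j\ge u_k}2^{-\epsilon j}\le(2/\epsilon)2^{-\epsilon u_k}\le\eta_k$. Since $\prod_{k\ge1}(1-\eta_k)=1/2$,

$$2^{\ell_n}V_0(j_1,\ldots,j_n)\ge\tfrac12\,2^{(1-\epsilon)\ell_n}.\tag{6}$$

This is the analogue of the power martingale of [12].

Let $H_d(x)$ be the largest empirical entropy obtainable from $x$ by applying a map $\mathbf Z\to\{1,\ldots,d\}$ to its terms. If $|\mathbf Z|\le d$, this is $H(x)$.

**Theorem 2** *For all $d\ge2$ and $\delta\in(0,1)$ there is a constant $K$ such that the following holds for every Borel space $\mathbf Z$ and every e-sequence $E$. Put $\sigma:=1$ if $|\mathbf Z|\le d$, and $\sigma:=1-\delta$ otherwise.*

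*(a) There is a deterministic exchangeability supermartingale $M$ such that*

$$M_n(x)\ge(n+1)^{-K}E_n(x)^\sigma$$

*for all $n\ge1$ and all $x\in\mathbf Z^n$ satisfying*

$$M_k(x)\le\max\left(1/\delta,\;2^{k(H_d(x)-\delta)}\right)\quad\text{for all }k<n.\tag{7}$$

*(b) For every $h>0$ there is a deterministic exchangeability supermartingale $M$ such that*

$$M_n(x)\ge(n+1)^{-K}\min\left(E_n(x),2^{hn}\right)^\sigma$$

*for all $n\ge1$ and all $x\in\mathbf Z^n$ with $H_d(x)\ge h+\delta$.*

No stochastic assumption is made about the data. Part (a) says that $M$ can fall behind only after its own growth rate has approached or exceeded what is now the entropy of the data. In part (b) the condition concerns the data alone.

**Remark** Using the order of a sample, given its bag, as a source of fair randomness goes back to von Neumann [5] and Elias [3]. Their extractors do not by themselves give (1), since the times at which they emit bits carry information about the bag. Ranking a sequence among its rearrangements is the principle of permutation tests and of [12]. What the ladder adds is ranking within a cell, with quotas that keep the future cells large.

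## 5 Entropy Barrier

In this section $|\mathbf Z|=d\ge2$. With $D$ denoting the Kullback–Leibler divergence, put

$$\Phi(r,P):=\min\{D(R\,\|\,P):H(R)\ge r\},$$

where $\min\emptyset:=\infty$. This is the error exponent of source coding [2, Chapter 2]. It is positive exactly when $r>H(P)$.

**Theorem 3** *Let $M$ be an exchangeability supermartingale whose value $M_n$ is determined by $z_1,\ldots,z_n$ and $s\ge0$ fair random bits. For all $N\ge n$, all $r$, and all distributions $P$ in $\mathbf Z$,*

$$\mathbb E^{P^\infty}\left(M_N\,\mathbb I_{\{M_n\ge2^{nr+s}\}}\right)\le(n+1)^d\,2^{-n\Phi(r,P)}.$$

Take $s=0$, and let $P$ be the empirical distribution of $x\in\mathbf Z^N$. By (2),

$$M_n(x)\ge2^{nr}\quad\Longrightarrow\quad M_N(x)\le(N+1)^{2d}\,2^{-n\Phi(r,P)}\,W(x).\tag{8}$$

In contrast, (4) gives a randomised martingale with $S_k\ge W(x^k)$ for all $k\le N$.

It follows that, for small $\delta$, Theorem 2(a) becomes false if $-\delta$ in (7) is replaced by $+\delta$. Take a binary $x$ whose frequency of 1s never exceeds $1/4$, equals $1/4$ at a large trial $n$, and then falls by a small fixed amount because only 0s follow. Let $E_k$ be $W(x^k)$ at $x^k$ and 0 elsewhere. Since always $M_k(x)\le2^{kH(x^k)}$, the relaxed condition holds for both $x^n$ and $x$. The two resulting lower bounds contradict (8).

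The barrier is met already in the simplest change-point problem. Let $P$ and $P'$ give positive probability to every element of $\mathbf Z$. Under $Q_\nu$ the examples are independent, the first $\nu$ with distribution $P$ and the rest with distribution $P'$. Put

$$P_\lambda:=\lambda P+(1-\lambda)P',\qquad I(\lambda):=H(P_\lambda)-\lambda H(P)-(1-\lambda)H(P').$$

By (4) with $Q:=\sum_\nu Q_\nu/(\nu(\nu+1))$, a randomised martingale attains $\log S_n\ge nI(\nu/n)-o(n)$ for all $n\ge\nu$, with probability tending to 1 as $\nu\to\infty$. The number $I^*:=\max_{\lambda\in[0,1]}I(\lambda)$ is the capacity of the channel whose output distributions are $P$ and $P'$.

**Corollary 1** *(a) If $I^*<H(P')$, then for all sufficiently small $\delta$ and every e-sequence $E$, the supermartingale of Theorem 2(a) satisfies*

$$\liminf_{\nu\to\infty}Q_\nu\left\{\forall n\ge\nu:M_n\ge(n+1)^{-K}E_n\right\}\ge1-\delta.$$

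*(b) If $I^*>H(P')$, there is $c>0$ such that every deterministic exchangeability supermartingale satisfies*

$$\lim_{\nu\to\infty}Q_\nu\left\{\exists n\in[\nu,\nu/c]:\log M_n\le n\left(I(\nu/n)-c\right)\right\}=1.$$

*This remains true if $M$ depends on $\nu$ and uses $o(\nu)$ random bits by trial $\nu/c$.*

For example, if the probability of 1 changes from $0.01$ to $0.5$, then $I^*<1=H(P')$, and randomisation is worth at most a polynomial factor. If it changes from $0.5$ to $0.01$, then $I(1/2)>0.27$ while $H(P')<0.09$. Randomisation is now worth an exponential factor, and linearly many random bits are needed to obtain it.

## 6 Price of Determinism

Finally we drop all conditions on the data. The loss then becomes a multiplicative factor in the logarithm of the capital, and this factor is the same for binary examples as for arbitrary ones.

**Theorem 4** *(a) For every $\delta\in(0,1)$ there is $K$ such that, for all sufficiently large $N$, every Borel space $\mathbf Z$ and every e-sequence $E$, some deterministic exchangeability supermartingale satisfies*

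$$\log M_n(x)\ge(1-\delta)\frac{\log\log N}{\log N}\log E_n(x)-K\log N$$

*for all $1\le n\le N$ and all $x\in\mathbf Z^n$.*

*(b) If $|\mathbf Z|\ge2$, there is a randomised exchangeability martingale $S$ with the following property. For every $\delta\in(0,1)$, all sufficiently large $N$ and every deterministic exchangeability supermartingale $M$, there are $n\le N$ and $x\in\mathbf Z^n$ on which, whatever the random numbers,*

$$\log M_n<(1+\delta)\frac{\log\log N}{\log N}\log S_n-N^{\delta/4}.$$

The ratio has a simple origin. To promote a suspicious sequence, a deterministic gambler commits capital to sequences with some least number $m$ of rare examples. At the growth rates in question, each rare example supports about $\log\log N$ bits of capital. If no rare examples occur afterwards, each of the $m$ becomes about $\log N$ bits of evidence, which he can no longer collect.

**Remark** These results concern statistical power; we do not claim that the ladder is computationally efficient. Theorems 2 and 4(a) produce supermartingales, the deterministic notion of [12]. We do not know whether they hold with exact martingales, as Theorem 1 does. The case $I^*=H(P')$ of Corollary 1 is also left open.

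## Appendix

We use two standard properties of a measurable function $f:\mathbf Z^n\to\mathbb R$.

**A.** If $f$ is bounded, its expectation under an exchangeable distribution does not change when $f$ is replaced by its average over rearrangements.

**B.** If $f$ has expectation 0 under $P^n$ for every finitely supported $P$, then its sum over the orderings of any bag $B$ is 0.

To see B, let $P$ range over the distributions on the elements of $B$. The expectation is a homogeneous polynomial in the probabilities. It vanishes on the simplex, hence identically, and the sum in question is one of its coefficients.

The following lemma controls rounding in both of our constructions.

**Lemma 1** *Let $T$ be a tree containing $t(B)$ orderings of each bag $B$. Let $1=g_0\le\cdots\le g_n$, and let $c$ be a non-negative function on bags with $c(\emptyset)=1$. Suppose that every bag $B$ of size $k\in\{1,\ldots,n\}$ with $t(B)>0$ satisfies:*

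- *if $g_k=g_{k-1}$, then $c(B)\ge(1-\eta_k)c^-(B)$;*
- *if $g_k>g_{k-1}$, then $c(B)\ge\lfloor c^-(B)g_{k-1}/g_k\rfloor$ and $t(B)\ge2g_k/\eta_k$.*

*Then $g_kc(B)\ge t(B)/2$ for all bags $B$ of size $k\le n$.*

**Proof** Put $\kappa_k:=\prod_{i=1}^k(1-\eta_i)\ge1/2$. We show by induction that $g_kc(B)\ge\kappa_kt(B)$, and may assume $k\ge1$ and $t(B)>0$. As $T$ is a tree, $t(B)\le t^-(B)$. Hence

$$v:=c^-(B)g_{k-1}/g_k\ge\kappa_{k-1}t(B)/g_k.$$

In the second case this gives $v\ge1/\eta_k$, and so $\lfloor v\rfloor\ge(1-\eta_k)v$. In both cases, therefore, $c(B)\ge(1-\eta_k)v$. ∎

### Proof of Theorem 1

Suppose $M\ge G$ on $A$. Let $A'\supseteq A$ be the tree of all $y$ such that $M_k(y)\ge G_k$ for every $k$ up to the length of $y$. For $B$ of size $n$, let $s(B)$ be the sum of $M_n$ over the orderings of $B$ in $A'$. Property B, applied to $(M_n-M_{n-1})\mathbb I_{\{y^{n-1}\in A'\}}$, gives $s(B)\le s^-(B)$.

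We claim that $s\le W_G$. This is true for the empty bag, and inductively $s(B)\le W_G^-(B)$. If $s(B)>0$, then $s(B)\ge G_n$, so $B$ is not pruned and $W_G(B)=W_G^-(B)$. This proves the claim, and (5) follows from $G_na(B)\le s(B)$.

Conversely, assume (5). Put $g_0:=1$ and $g_n:=\max(g_{n-1},\eta_nG_n/2)$. Define $c(\emptyset):=1$ and $c(B):=\lfloor c^-(B)g_{n-1}/g_n\rfloor$ for $B$ of size $n$. Lemma 1, with $T$ the $G$-core, gives $g_nc(B)\ge W_G(B)/2$.

It follows by induction that $c\ge a$. Indeed, if $g_n>g_{n-1}$, then $c(B)\ge G_na(B)/(2g_n)\ge a(B)$. Otherwise $c(B)=c^-(B)\ge a^-(B)\ge a(B)$.

We now declare exactly $c(B)$ orderings of each bag *active*, starting with the empty sequence. The candidates are the $c^-(B)$ orderings whose prefix of length $n-1$ is active. Choose first those in $A$, all of which are candidates by induction, and then others in lexicographic order.

The chosen sequences receive capital $g_n$. The other candidates share the remainder $g_{n-1}c^-(B)-g_nc(B)\ge0$ equally, and their capital never changes again. (If there are no other candidates, the remainder is 0.)

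Thus $M_n-M_{n-1}$ sums to 0 over the candidates in each bag and vanishes elsewhere. All candidates have the same past capital. By Property A, $M$ is a martingale in the filtration generated by the capital and the indicators of being active, and so also in its own. On $A$ we have $M_n=g_n\ge\eta_nG_n/2$. ∎

### Proof of Proposition 1

The jumps are measurable, being determined by finitely many measurable conditions on the rearrangements of the input. Fix a sequence $\gamma$ of $n-1$ jumps and $j\ge0$. Among the orderings of any bag whose jumps begin with $\gamma$, a fraction at most $2^{-j}$ have $j_n=j$. By Property A, $Q(j_n=j\mid\gamma)\le2^{-j}$ for every exchangeable $Q$. Therefore

$$\mathbb E^Q\left(2^{\ell_n}V(\gamma,j_n)\mid\gamma\right)\le2^{\ell_{n-1}}\sum_jV(\gamma,j)\le2^{\ell_{n-1}}V(\gamma),$$

and (1) follows by the tower property. ∎

### Proof of Theorem 2

The idea is that a sequence with large $E_n$ is near the top of the list of all its rearrangements. It will be promoted unless its cell is much smaller than its level suggests. The next lemma, which also serves for Theorem 4, bounds the size of the cell by means of a tree.

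**Lemma 2** *Fix a ladder transducer and $x\in\mathbf Z^n$ with levels $\ell_1,\ldots,\ell_n$. Let $T$ be a tree such that, whenever $x$ is promoted at a trial $k<n$, each $y\in T\cap\mathbf Z^k$ has at least $2^{(1+\epsilon)\ell_k}$ rearrangements in $T$, and $\ell_k$ is open for the bag of $y$. Let $\rho$ be the fraction of the rearrangements $y$ of $x$ with $y^{n-1}\in T$. If $\ell\ge\ell_n+u_n$ is open for the bag of $x$, then*

$$2^{-\ell-1}\rho\,E_n(x)\le\frac1{W(x)}\sum_{y\in C(x)}E_n(y)\le1.\tag{9}$$

**Proof** For $B$ of size $k<n$, let $c(B)$ count the orderings of $B$ with levels $\ell_1,\ldots,\ell_k$, and put $g_k:=2^{\ell_k}$. The conditions of Lemma 1 hold by the definition of the ladder, since at a promotion $2^{\epsilon\ell_k}\ge2^{\epsilon u_k}\ge2/\eta_k$. For the bag $B$ of $x$ we obtain

$$|C(x)|=c^-(B)\ge2^{-\ell_{n-1}-1}t^-(B)=2^{-\ell_{n-1}-1}\rho W(x).$$

Exactly $\lfloor2^{\ell_{n-1}-\ell}|C(x)|\rfloor$ members of the cell are promoted to level $\ell$, and all of them precede $x$ in the list. Counting $x$ itself, at least $2^{-\ell-1}\rho W(x)$ members have $E_n\ge E_n(x)$. This gives the first inequality. The second holds because $E$ is an e-sequence. ∎

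Let $\epsilon\le\delta/(12\log d)$ be a small number, depending only on $d$ and $\delta$, to be fixed below. For part (a) let all levels be open. For part (b) let $\ell$ be open for bags of size $k$ when $(1-2\epsilon)\ell\le hk$.

*The bets.* If $|\mathbf Z|>d$, take $V:=V_0$. Otherwise take $V:=(V_0+V_1)/2$, with $V_1$ defined as follows.

Give each $y\in\mathbf Z^n$ the weight $(n+1)^{-d}E_n(y)/W(y)$; these weights sum to at most 1. Record the first $n-1$ jumps of $y$, append a uniformly random element of $\{0,\ldots,dn\}$, and continue with zeros. This defines a measure $\pi_n$ on infinite sequences of jumps. Complete $\sum_n\pi_n/(n(n+1))$ to a probability distribution in any way, and let $V_1(\gamma)$ be the probability of starting with $\gamma$. Since $j_n\le dn$, the jumps of any $x\in\mathbf Z^n$ satisfy

$$V_1(j_1,\ldots,j_n)\ge\frac{1}{(n+1)^{d+2}(dn+1)}\cdot\frac1{W(x)}\sum_{y\in C(x)}E_n(y).\tag{10}$$

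In both cases $M_n:=2^{\ell_n}V$ satisfies $M_n\ge\frac14 2^{(1-\epsilon)\ell_n}$, by (6).

*Past promotions.* Fix $x\in\mathbf Z^n$ as in the theorem, and write $H:=H_d(x)$. At every promotion $k<n$ of $x$,

$$(1-2\epsilon)\ell_k\le k(H-\delta).$$

In (b) this holds because $\ell_k$ is open. In (a) it follows from (7): since $2^{\epsilon\ell_k}\ge8/\epsilon$, we have $M_k\ge2^{(1-2\epsilon)\ell_k}\ge8/\epsilon>1/\delta$.

Consequently $1/\epsilon\le\ell_k\le2k\log d$, and so

$$k\ge k_0:=\frac1{2\epsilon\log d},\qquad(1+\epsilon)\ell_k\le k(H-\delta/2).\tag{11}$$

*The core is large.* Put $G_k:=2^{(1+\epsilon)\ell_k}$ for $k<n$, keep $G$ constant afterwards, and let $T$ be the $G$-core. It satisfies the conditions of Lemma 2. We show that $\rho\ge1/2$.

Let $Y$ be a uniformly random rearrangement of $x$. Suppose $Y$ first leaves $T$ at trial $k<n$. Then the bag $B$ of $Y^k$ has $G_{k-1}\le W_G^-(B)<G_k$, so $k$ is a promotion of $x$. Given $B$, the sequence $Y^k$ is uniform over $W(B)$ orderings, of which $W_G^-(B)$ have their prefix of length $k-1$ in $T$. Hence

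$$1-\rho\le\sum_{k}\mathbb E\min\left(1,G_k/W(Y^k)\right),$$

the sum being over the promotions $k<n$.

Let $\phi:\mathbf Z\to\{1,\ldots,d\}$ attain $H_d(x)$. Choose $\beta=\beta(d,\delta)>0$ so that changing each of $d$ probabilities by at most $\beta$ changes the entropy by at most $\delta/4$. By Hoeffding's inequality for sampling without replacement [4, §6], the frequency of a given letter in $\phi(Y^k)$ differs from that in $\phi(x)$ by more than $\beta$ with probability at most $2e^{-2\beta^2k}$. If this happens for no letter, (2) gives

$$W(Y^k)\ge W(\phi(Y^k))\ge(k+1)^{-d}2^{k(H-\delta/4)}.$$

Together with (11), this yields

$$1-\rho\le\sum_{k\ge k_0}\left(2de^{-2\beta^2k}+(k+1)^d2^{-k\delta/4}\right).$$

We fix $\epsilon$ so small that the right-hand side is at most $1/2$.

*Conclusion.* Suppose $\ell:=\ell_n+u_n$ is open. Then (9) gives $2^{\ell_n}\ge2^{-u_n-2}E_n(x)$, whence $M_n\ge2^{-u_n-4}E_n(x)^{1-\delta}$. If $|\mathbf Z|\le d$, then (9) and (10) give

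$$M_n\ge\frac{2^{-u_n-3}E_n(x)}{(n+1)^{d+2}(dn+1)}.$$

If $\ell$ is not open, we are in case (b) with $(1-2\epsilon)(\ell_n+u_n)>hn$, and so $M_n\ge2^{hn-u_n-2}$. It remains to note that $2^{u_n}$ is bounded by a power of $n+1$ depending only on $\epsilon$. ∎

### Proof of Theorem 3

By (1), the left-hand side is at most $\mathbb E^{P^\infty}(M_n\mathbb I_{\{M_n\ge2^{nr+s}\}})$. Split this expectation according to the empirical distribution $R$ of $y\in\mathbf Z^n$; there are at most $(n+1)^d$ terms.

We have $P^n(y)=2^{-nD(R\|P)}R^n(y)$ and $\mathbb E^{R^\infty}M_n\le1$. So the term corresponding to $R$ is at most $2^{-nD(R\|P)}$.

If this term is not zero, then $M_n\ge2^{nr+s}$ for some such $y$ and some value of the bits. Under $R^\infty$ this pair has probability $2^{-nH(R)-s}$. Hence $2^{nr-nH(R)}\le1$, that is, $H(R)\ge r$ and $D(R\|P)\ge\Phi(r,P)$. ∎

### Proof of Corollary 1

Let $x$ be the data sequence. By the strong law of large numbers and (2), both

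$$\sup_{k\ge\nu}\left|H(x^k)-H(P_{\nu/k})\right|\quad\text{and}\quad\sup_{k\ge\nu}\left|\tfrac1k\log\left(Q_\nu(x^k)W(x^k)\right)-I(\nu/k)\right|\tag{12}$$

tend to 0 in $Q_\nu$-probability.

(a) Let $3\delta<\min(H(P),H(P')-I^*)$. For $\lambda'\le\lambda$, the concavity of entropy gives

$$H(P_{\lambda'})\ge\min\left(H(P_\lambda),H(P')\right)\ge I(\lambda)+3\delta.$$

Since $(k+1)^{-d}M_k$ is an e-sequence, the ratio $M_k/(Q_\nu(x^k)W(x^k))$ has $Q_\nu$-expectation at most $(k+1)^{2d}$. By Markov's inequality, it is at most $k^2(k+1)^{2d}$ for all $k\ge\nu$, with probability tending to 1. In view of (12), with probability tending to 1 we have, for all $n>k\ge\nu$,

$$\log M_k\le k\left(I(\nu/k)+\delta\right)\le k\left(H(P_{\nu/n})-2\delta\right)\le k\left(H(x^n)-\delta\right).$$

By Doob's inequality, $M_k\le1/\delta$ for all $k\le\nu$ with probability at least $1-\delta$. On the intersection of these events, (7) holds for all $n\ge\nu$.

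(b) Choose $\lambda\in(0,1)$ and $r$ with $H(P')<r<I(\lambda)$. Then choose $\lambda'\in(0,\lambda)$ such that $R:=P_{\lambda'}$ has $H(R)<r$. Put $n:=\lceil\nu/\lambda\rceil$, $N:=\lceil\nu/\lambda'\rceil$ and $\Phi:=\Phi(r,R)>0$. Let $s=o(\nu)$ be the number of bits used by trial $n$. By Theorem 3,

$$\mathbb E^{Q_\nu}\left(M_N\,\mathbb I_{\{M_n\ge2^{nr+s}\}}\frac{R^N(x^N)}{Q_\nu(x^N)}\right)\le(n+1)^d2^{-n\Phi}.$$

Also, $\frac1N\log(Q_\nu(x^N)/R^N(x^N))\to I(\lambda')$ in probability. By Markov's inequality, with probability tending to 1, either $\log M_n<nr+s$ or $\log M_N\le NI(\lambda')-n\Phi/2$. The statement follows for any sufficiently small $c$. ∎

### Proof of Theorem 4(a)

We open only those levels that can be supported by a small number of examples. Whatever the later data, these examples can be moved to the front at a cost of $\log N$ bits each. This will supply the tree for Lemma 2.

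Put $\epsilon:=\delta/4$, $w:=\log\log N$ and $b:=\lfloor(\log N)/w^4\rfloor$, so that $\log b=(1-o(1))w$. Throughout, $N$ is large and the $o(1)$ terms depend only on $\epsilon$ and $N$.

The *scale* of a level $\ell$ is the least power of two $L\ge\ell$. Declare $\ell$ open for a bag $B$ of size $k$ if either

1. $\ell\le k/b$, or
2. $\ell\le kw$ and $B$ has a sub-bag $B'$ (a *witness*) with $|B'|\le L/w^2$ and $\log W(B')\ge3L$.

Let $M_n:=2^{\ell_n}V_0$. Fix $n\le N$ and $x\in\mathbf Z^n$. Since $M_n\ge1/2$, we may assume $E_n(x)\ge1$. Put

$$\ell:=\left\lfloor(1-2\epsilon)\frac{w}{\log N}\log E_n(x)\right\rfloor.$$

By (6), it suffices to prove $\ell_n>\ell-u_N$. Suppose instead that $\ell\ge\ell_n+u_N$. Then $\ell\ge\log N$, and

$$\log W(x)\ge\log E_n(x)\ge(1+2\epsilon)\frac{\ell\log N}{w}.\tag{13}$$

*Step 1: the level $\ell$ is open for the bag of $x$.* Since $W(x)\le N^n$, (13) gives $\ell\le nw$. We may assume $\ell>n/b$, so that $n<bL$, where $L$ is the scale of $\ell$.

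Split the bag of $x$ into $J\le2bw^2+1\le3(\log N)/w^2$ bags $B_i$ of size at most $L/w^2$. An ordering of the whole bag can be specified by assigning each position to a part and ordering each part. So $W(x)\le J^n\prod_iW(B_i)$. Here $n\log J\le L(\log N)/w^3$, while $\log W(x)\ge L(\log N)/(2w)$. Hence some part has

$$\log W(B_i)\ge L\left(\frac w6-\frac1{3w}\right)\ge3L,$$

and it is a witness.

*Step 2: the examples to be moved.* Call a promotion of $x$ at a trial $k<n$ *low* if $\ell_k\le k/b$, and *high* otherwise.

For each scale $L$ of a level reached by a high promotion, fix a set of positions of $x$ carrying a witness. Let $U_L$ be the union of these sets over the scales up to $L$. Let $\Delta_L$ be the part of $U_L$ that is new at scale $L$, and let $U$ be the union of all the $U_L$. We use the same symbols for the bags carried by these positions.

Then $|U_L|\le2L/w^2$. For a high promotion of scale $L$ at trial $k$ we have $L\le2\ell_k\le2kw$, so $|U_L|\le k/2$. In particular,

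$$|U|\le\min\left(n/2,\;4\ell/w^2\right).$$

Let $\ell'$ be the highest level reached by a low promotion, or 0 if there is none. Put

$$m:=\left\lceil\frac{(1+\epsilon)\ell'}{\log b}\right\rceil\le(1+\epsilon+o(1))\frac{\ell}{w}.$$

If $m>0$, then $20\le u_1\le\ell'\le n/b$. So in all cases $bm\le2n/\log b+n/20\le n/12$.

We colour the elements of $\mathbf Z$ black and white so that, outside $U$, the sequence $x$ has at least $n/6$ white terms and at least $m$ black terms. There are two cases.

- No example makes up a third of the terms outside $U$. Colour examples white one at a time until the white terms first make up at least a third, and colour the rest black. Each colour then has at least $n/6\ge m$ terms.
- Some example makes up at least a third. Let it be the only white one. If $q$ terms outside $U$ are black, then $W(x)\le N^{q+|U|}$. By (13), $q\ge(1+2\epsilon)\ell/w-4\ell/w^2\ge m$.

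*Step 3: the tree.* Cut the first $|U|$ odd positions into consecutive blocks of sizes $|\Delta_L|$, in increasing order of $L$. Cut the first $bm$ even positions into $m$ consecutive blocks of size $b$.

Call a rearrangement of $x$ *good* if each odd block carries the corresponding bag $\Delta_L$ and each even block contains exactly one black term. Let $T$ consist of the prefixes of good rearrangements. Permuting the terms inside a block preserves goodness, and we use this to check the conditions of Lemma 2.

At a low promotion $k$, the level is open for all bags of size $k$. The first $k$ positions contain at least $\min(m,\lfloor\ell_k/2\rfloor)$ complete even blocks. Each has at least $b$ distinct orderings. This gives at least $2^{(1+\epsilon)\ell_k}$ rearrangements in $T$.

At a high promotion $k$ of scale $L$, the first $k$ positions contain all the odd blocks up to scale $L$. They therefore contain a witness, and the level is open. The inequality $W(B+B')\le2^{|B|+|B'|}W(B)W(B')$, applied once for each scale, gives

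$$\prod_{L'\le L}W(\Delta_{L'})\ge W(U_L)\,2^{-\sum_{L'\le L}|U_{L'}|}\ge2^{3L-4L/w^2}\ge2^{(1+\epsilon)\ell_k}.$$

The left-hand side is a lower bound on the number of rearrangements in $T$.

*Step 4: the size of the tree.* Permute the $n$ terms of $x$ uniformly at random and inspect the positions one at a time.

The terms from $U$ land in prescribed odd positions with probability at least $N^{-|U|}$. Given this, the first positions of the even blocks are all black with probability at least $N^{-m}$. Each remaining position of the even blocks is then white with conditional probability at least $(n/6-bm)/n\ge1/12$. Therefore

$$-\log\rho\le(|U|+m)\log N+4bm\le(1+\epsilon+o(1))\frac{\ell\log N}{w}.$$

By (9), $\log E_n(x)\le\ell+1-\log\rho$. This contradicts (13). ∎

### Proof of Theorem 4(b)

Call two points of $\mathbf Z$ by the names 0 and 1. We let $S$ treat all other examples as 0 and consider only binary data.

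Define $Q$ as follows. Choose $\nu\ge1$ with probability $1/(\nu(\nu+1))$. Choose the number of 1s among the first $\nu$ examples uniformly, and then their positions uniformly. Continue by repeating one fair random bit forever. Let $S$ satisfy (4), and put $E_n(x):=Q(x)W(x)\le S_n$.

Put $w:=\log\log N$ and $c:=(1+\delta)w/\log N$. It suffices to refute the assumption

$$\log M_k(x)\ge c\log E_k(x)-N^{\delta/4}\quad\text{for all }k\le N,\ x\in\{0,1\}^k.\tag{14}$$

Let $n:=2\lceil N^{\delta/2}\rceil$. On the sequence $0^{n/2}1^{n/2}$ we have $\log E_n\ge n-O(\log N)$. By (14), this sequence belongs to

$$A:=\{y\in\{0,1\}^n:M_n(y)\ge2^{cn/2}\}.$$

Choose $y\in A$ with the least number $m$ of 1s. Here $m\ge1$, because $M_n(0^n)\le1$. Let $\Sigma$ be the sum of $M_n$ over the members of $A$ with $m$ ones. Since $M_n$ has expectation at most 1 under the Bernoulli distribution with parameter $f:=m/n$,

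$$cn/2\le\log\Sigma\le nH(y)\le nf\log(e/f).$$

The function $f\log(e/f)$ increases on $(0,1]$ and is below $c/2$ at $f=1/(4\log N)$. Hence

$$m\ge\frac{n}{4\log N},\qquad\log\Sigma\le m(w+4).$$

Now let $x:=y\,0^{N-n}$. Under the Bernoulli distribution with parameter $p$, (1) gives

$$M_N(x)\,p^m(1-p)^{N-m}\le\mathbb E(M_N\mathbb I_A)\le\mathbb E(M_n\mathbb I_A).$$

Divide by $p^m$ and let $p\to0$. As no member of $A$ has fewer than $m$ ones, we obtain $M_N(x)\le\Sigma$. Thus $\log M_N(x)\le m(w+4)$.

On the other hand,

$$E_N(x)\ge\frac{\binom Nm}{2n(n+1)^2\binom nm}\ge\frac{(N/n)^m}{2n(n+1)^2}.$$

Since $N^{\delta/4}=o(m)$, (14) gives

$$\log M_N(x)\ge\left((1+\delta)(1-\delta/2)-o(1)\right)mw.$$

As $(1+\delta)(1-\delta/2)>1$, the two bounds on $\log M_N(x)$ are incompatible for large $N$. ∎
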